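\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cH{\mathcal{H}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\av}{av}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\title{Dueling Bandits Known up to Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without structural assumptions, finding the Borda winner among $n$ arms takes about $\sum_i\Delta_i^{-2}$ duels, where the $\Delta_i$ are the Borda gaps. Jamieson, Katariya, Deshpande and Nowak showed by two examples that knowing the preference matrix up to a permutation of the arms helps greatly for one matrix and hardly at all for another. We determine what this knowledge is worth in the worst case. For all gaps below a constant and every separation between distinct entries of the matrix, we prove a lower bound and match it up to logarithmic factors. When the separation is constant, about $\sum_i\Delta_i^{-1}+\max_i\Delta_i^{-2}$ duels suffice for every matrix, sparse or not. In terms of the smallest gap $\Delta$ alone, we then find the complexity up to constant factors. It stays at $n/\Delta^2$ until $\Delta$ falls to $1/\sqrt{\log n}$, and it is $n/\Delta$ when $\Delta=n^{-\gamma}$ with $0<\gamma\le1$.
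\end{abstract}

\section{INTRODUCTION}

In a dueling bandit problem, a learner compares two of $n$ arms at a time and sees a noisy verdict \citep{yue}. The Borda winner is the arm most likely to beat a random opponent. \citet{jkdn} proved that an algorithm which is correct on all preference matrices needs order $\sum_i\Delta_i^{-2}$ duels to find it, whenever the entries lie in $[3/8,5/8]$. An ordinary bandit algorithm that plays each arm against random opponents nearly attains this bound. That strategy is called the Borda reduction.

To see whether structure can help, Section 3.1 of their paper considers a learner who knows the whole matrix except for the labels of the arms. It gives two matrices with nearly equal gaps. The first, $P_1$, can then be solved with $O(n\log n)$ duels, while the second, $P_2$, still needs $\Omega(n^2)$. The two best rows of $P_1$ differ in a single place, and the rest of that paper develops this kind of sparsity.

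We return to the model behind the two examples. Knowing the matrix up to permutation is the strongest structural assumption that does not refer to labels. A lower bound in this model therefore survives every such assumption that the hard matrix satisfies. Later work might suggest that the knowledge is usually worth little. In ordinary bandits at constant confidence, knowing the means up to permutation leaves the bound $\sum_i\Delta_i^{-2}$ intact \citep{sjr,clq}. In active ranking, parametric models such as Bradley--Terry--Luce save at most logarithmic factors \citep{heckel}.

We show that the knowledge gives a nearly quadratic saving per arm on every matrix whose distinct entries are well separated, and that no larger saving can be guaranteed. Our contributions are these.
\begin{itemize}
\item A lower bound in terms of the gaps and the separation, valid for learners who know the matrix up to permutation (Theorem~\ref{thm:lb}).
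\item An algorithm that meets this bound up to logarithmic factors, with no assumption of sparsity, low rank or transitivity (Theorem~\ref{thm:ub}).
\item For constant separation and smallest gap at least $\Delta\ge1/n$, the worst-case complexity up to constant factors (Theorems~\ref{thm:sharplb} and~\ref{thm:sharpub}):
\[
\min\left\{\frac n{\Delta^2},\ \frac n\Delta\sqrt{\frac{\log n}{\log\big(2+1/(\Delta^2\log n)\big)}}\right\}.
\]
\end{itemize}

\section{PROBLEM SETUP}

A preference matrix $P=[p_{ij}]\in[0,1]^{n\times n}$ satisfies $p_{ij}+p_{ji}=1$. A duel of $i$ with $j$ returns an independent Bernoulli variable with mean $p_{ij}$; for $i=j$ this is a fair coin. The Borda score of arm $i$ is $s_i=\frac1{n-1}\sum_{j\ne i}p_{ij}$. We assume that the largest score is attained only once, and write $\Delta_m$ for the difference between the largest and the $m$th largest score. Thus $0<\Delta_2\le\dots\le\Delta_n$. We also use the row means $\mu_i=\frac1n\sum_jp_{ij}$, which satisfy $\mu_i-\mu_j=\frac{n-1}n(s_i-s_j)$. The letters $c,C$ denote positive constants that may change from line to line.

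\begin{definition}
The matrix is \emph{known up to permutation} if the learner is given $Q=[q_{ij}]$ such that $p_{ij}=q_{\pi(i)\pi(j)}$ for an unknown permutation $\pi$. We write $T(Q)$ for the least $T$ such that some adaptive randomized algorithm, always making at most $T$ duels, returns the Borda winner with probability at least $3/4$ for every $\pi$.
\end{definition}

By Markov's inequality, an algorithm with error at most $1/10$ makes at least $cT(Q)$ duels in expectation for some $\pi$. Our lower bounds therefore also apply to expected sample complexity.

\begin{definition}
A matrix is \emph{$\eta$-separated} if any two of its entries are equal or differ by at least $\eta$.
\end{definition}

Every matrix is $\eta$-separated for some $\eta\in(0,1]$. An arbitrary tournament whose outcomes are flipped with probability $1/4$ has $\eta=1/4$.

Besides the papers already mentioned, the closest work comes from query complexity. Giving an algorithm a permuted copy of its input is the unlabeled certificate model of \citet{gkn}. \citet{mps} show that finding a vertex of maximum out-degree in a tournament takes $\Omega(n^2)$ randomized queries, which corresponds to gaps of order $1/n$. Bounds that use the individual entries of a matrix are known for ranking ordered experts \citep{svc} and for the Condorcet winner \citep{stv}. These rely on a single entry being able to rule out a candidate, which fails for the Borda winner. We know of no earlier bound in the present model that covers all separated matrices and improves on the better of the Borda reduction and reading whole rows.

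\section{MOTIVATION}

\subsection{Why the Exponent Should Change}

Here is a heuristic for constant $\eta$ and gaps of order $\Delta$. The unknown permutation holds about $n\log n$ bits. So $n\log n/\varepsilon$ duels should be enough to predict all but an $\varepsilon$ fraction of the entries. A predicted score can then be corrected by sampling the prediction errors. These have variance $\varepsilon$ once the noise is removed, so the correction costs $\varepsilon/\Delta^2$ per arm. Balancing the two costs gives about $n/\Delta$.

Three things are missing from this argument. The prediction errors may be concentrated in the winner's row. Removing the noise is expensive when $\eta$ is small. Finally, when only a few arms are close to the winner, learning the labels of all their opponents is wasteful. The quantity that accounts for all three is
\[
\cH=\max_{2\le m\le n}h(m,\Delta_m),\qquad
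h(m,\Delta)=\min\left\{\frac{mn}{\eta^2},\ \frac m{\Delta\max\{\Delta,\eta\}}+\frac1{\Delta^2}\right\}.
\]
The first argument of the minimum is the cost of reading $m$ rows in full. In the second, the inverse squared gap is paid only once unless $\eta$ is small.

\subsection{Lower Bounds}\label{sec:lb}

Both of our hard matrices have $m\le n/2$ \emph{contenders} and $n-m$ \emph{opponents}. Each contender $i$ has a set $S_i$ of opponents. For a parameter $\theta\in(0,1/16]$, put
\begin{equation}\label{eq:block}
q_{ij}=1-q_{ji}=\tfrac9{16}+\theta\,\mathbf 1\{j\in S_i\}\qquad\text{for a contender $i$ and an opponent $j$,}
\end{equation}
and let all other entries be $1/2$. This matrix is $\theta$-separated and has entries in $[3/8,5/8]$. Every opponent has gap at least $1/32$, and the winner is the contender with the largest set. Making the sets disjoint gives the first bound.

\begin{theorem}[Gap-dependent lower bound]\label{thm:lb}
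Let $n\ge1600$, $0<\eta\le1/16$ and $0<\Delta_2\le\dots\le\Delta_n\le1/128$. There is an $\eta$-separated matrix $Q$, with entries in $[3/8,5/8]$ and with $m$th gap at least $\Delta_m$ for every $m$, such that $T(Q)\ge c\,\cH$. The constant $c$ is absolute.
\end{theorem}

Theorem~\ref{thm:ub} matches this up to logarithmic factors. The next result shows that some such factor is necessary. Define
\[
\zeta=2+\frac1{\Delta^2\log n},\qquad W=\min\left\{\frac1{\Delta^2},\ \frac{\log n}{\log\zeta}\right\}.
\]

\begin{theorem}[Sharp lower bound]\label{thm:sharplb}
Let $n\ge1600$ and $1/n\le\Delta\le1/128$. There is a $\frac1{16}$-separated matrix $Q$, with entries in $[3/8,5/8]$ and all gaps at least $\Delta$, such that $T(Q)\ge c\,n\sqrt W/\Delta$. The constant $c$ is absolute.
\end{theorem}

Here the opponents are divided into groups, and every union of about $W$ groups is given to many contenders. The $\log n$ bits in a contender's label then act as noise that hides the winner's few extra groups. The main difficulty is that the learner knows exactly how often each set occurs, so the rows are dependent. Both theorems are proved in Appendix~\ref{app:lb}.

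\section{ALGORITHM AND ANALYSIS}

The algorithm combines three known ideas: the halving algorithm \citep{littlestone}, multilevel Monte Carlo \citep{heinrich,giles}, and successive elimination \citep{evendar}. It learns the active rows roughly on many columns and accurately on few. Halving makes the cost of learning a submatrix proportional to the number of its rows \emph{plus} the number of its columns.

Below, $A$ is a set of arms, $J$ is a list of arms with repetitions allowed, and $\av_J$ is the average over that list. All draws are uniform and independent.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Fit}$(A,J,\sigma,\beta)$, where $\sigma$ is a power of $1/2$.

Let $V$ be the set of all maps $x:A\cup J\to[n]$, and let $\Lambda=C\log(n/(\sigma\beta))$. For each $i\in A$, repeat the following attempt until it succeeds. If $V$ becomes empty, stop with an arbitrary output.
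\begin{enumerate}
\item For $j\in J$, let $f_{ij}$ be the lower median of $q_{x(i)x(j)}$ over $x\in V$.
\item For each $r\in\{1,\frac12,\dots,\sigma\}$, draw $\lceil\Lambda r^2/\sigma^2\rceil$ members $j$ of $J$. For each draw, compute the mean $\widehat p$ of $\lceil8\Lambda/r^2\rceil$ new duels of $i$ with $j$.
\item If $|\widehat p-f_{ij}|\le r/4$ for all draws, the attempt succeeds and outputs the row $f_i$. Otherwise take one violating draw, and delete from $V$ every $x$ with $|\widehat p-q_{x(i)x(j)}|>r/4$.
\end{enumerate}
\textbf{Estimate}$(A,\alpha)$.

If $h(|A|,\alpha)=|A|n/\eta^2$, duel every pair in $A\times[n]$ exactly $\lceil C\eta^{-2}\log n\rceil$ times, round each mean to the nearest entry of $Q$, and return the row means.

Otherwise let $L$ be the least integer with $4^{-L}\le\alpha\max\{\alpha,\eta\}/16$. Put $J_0=[n]$ and $f^0=0$. For $\ell=1,\dots,L$, let $J_\ell$ consist of $\lceil320L^24^{-\ell}/\alpha^2\rceil$ draws from $J_{\ell-1}$, and then let $f^\ell=\textbf{Fit}(A,J_\ell,2^{-\ell},\frac1{10L})$. Return
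\[
\widehat\mu_i=\textstyle\sum_{\ell=1}^L\av_{J_\ell}(f_i^\ell-f_i^{\ell-1}),\qquad i\in A.
\]
\textbf{Main loop.}

Start with $A=[n]$. In round $t=1,2,\dots$, let $\widetilde\mu_i$ be the median of $\widehat\mu_i$ over $\lceil C\log(2nt^2/\delta)\rceil$ independent runs of \textbf{Estimate}$(A,2^{-t})$. Remove every $i$ with $\widetilde\mu_i<\max_{j\in A}\widetilde\mu_j-2^{1-t}$. Stop when one arm is left.
\end{minipage}}
\medskip

\begin{theorem}[Gap-dependent upper bound]\label{thm:ub}
Let $P$ be $\eta$-separated and known up to permutation. With probability at least $1-\delta$, the algorithm returns the Borda winner after at most
\[
C\,\cH\log^9\frac n{\delta\Delta_2}
\]
duels. The constant $C$ is absolute.
\end{theorem}

Since $h$ is nonincreasing in $\Delta$, Theorems~\ref{thm:lb} and~\ref{thm:ub} identify $\cH$, up to logarithmic factors, as the worst-case complexity for given lower bounds on the gaps and the separation. We always have
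\[
\cH\le\frac2\eta\sum_{i\ge2}\frac1{\Delta_i}+\frac1{\Delta_2^2}.
\]
The formula also explains the two examples of \citet{jkdn} without reference to sparsity. With their parameter set to $1/5$, the matrix $P_1$ has $\eta=1/5$ and $\cH\asymp n$, while $P_2$ has $\eta\asymp1/n$ and $\cH\asymp n^2$.

The table gives worst-case costs, up to logarithms, when $\eta$ is constant, $m-1$ arms have gap of order $\Delta$, and the other gaps are constant. The fourth column is the optimal cost when $\eta$ is known but $Q$ is not (Remark~\ref{rem:unknown}).
\begin{center}
\begin{tabular}{cc|ccc}
$m$&$\Delta$&Borda reduction&only $\eta$ known&$Q$ known\\\hline
$2$&$1/n$&$n^2$&$n$&$n$\\
$\sqrt n$&$1/\sqrt n$&$n^{3/2}$&$n^{3/2}$&$n$\\
$n$&$1/\sqrt n$&$n^2$&$n^2$&$n^{3/2}$\\
$n$&$1/n$&$n^3$&$n^2$&$n^2$
\end{tabular}
\end{center}

For constant separation, a second algorithm matches Theorem~\ref{thm:sharplb} with no logarithmic loss.

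\begin{theorem}[Sharp upper bound]\label{thm:sharpub}
Let $n\ge1600$ and $1/n\le\Delta\le1/128$. Every $\eta$-separated matrix $Q$ with all gaps at least $\Delta$ satisfies $T(Q)\le C_\eta\,n\sqrt W/\Delta$, where $C_\eta$ depends only on $\eta$.
\end{theorem}

So for fixed $\eta\le1/16$, knowing the matrix improves on $n/\Delta^2$ in the worst case exactly when $\Delta=o(1/\sqrt{\log n})$. For $\Delta=n^{-\gamma}$ with fixed $\gamma\in(0,1]$, the complexity is $\Theta(n^{1+\gamma})$.

Both upper bounds are proved in Appendix~\ref{app:ub}. They concern the number of duels only: the algorithms enumerate labelings and take exponential time. We have not optimized the power of the logarithm in Theorem~\ref{thm:ub}.

\begin{thebibliography}{99}
\bibitem[Ben-David and Blais(2020)]{bb} S.~Ben-David and E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. \emph{FOCS}, 2020.
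\bibitem[Bobkov et~al.(2022)]{bmm} S.~Bobkov, A.~Marsiglietti and J.~Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. \emph{Combinatorics, Probability and Computing}, 31, 2022.
\bibitem[Bshouty et~al.(1996)]{bghm} N.~Bshouty, S.~Goldman, T.~Hancock and S.~Matar. Asking questions to minimize errors. \emph{Journal of Computer and System Sciences}, 52, 1996.
\bibitem[Chen et~al.(2017)]{clq} L.~Chen, J.~Li and M.~Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. \emph{AISTATS}, 2017.
\bibitem[Even-Dar et~al.(2006)]{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[Feige et~al.(1994)]{frpu} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23, 1994.
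\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Grossman et~al.(2020)]{gkn} T.~Grossman, I.~Komargodski and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. \emph{ITCS}, 2020.
\bibitem[Hardy et~al.(1952)]{hlp} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem[Haussler et~al.(1994)]{hks} D.~Haussler, M.~Kearns and R.~Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\bibitem[Heckel et~al.(2019)]{heckel} R.~Heckel, N.~Shah, K.~Ramchandran and M.~Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. \emph{Annals of Statistics}, 47, 2019.
\bibitem[Heinrich(2001)]{heinrich} S.~Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale Scientific Computing}, 2001.
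\bibitem[Jamieson et~al.(2015)]{jkdn} K.~Jamieson, S.~Katariya, A.~Deshpande and R.~Nowak. Sparse dueling bandits. \emph{AISTATS}, 2015. arXiv:1502.00133.
\bibitem[Littlestone(1988)]{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[Mande et~al.(2023)]{mps} N.~Mande, M.~Paraashar and N.~Saurabh. Randomized and quantum query complexities of finding a king in a tournament. arXiv:2308.02472, 2023.
\bibitem[Saad et~al.(2023)]{svc} E.~M. Saad, N.~Verzelen and A.~Carpentier. Active ranking of experts based on their performances in many tasks. \emph{ICML}, 2023.
\bibitem[Saad et~al.(2026)]{stv} E.~M. Saad, V.~Thuot and N.~Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
\bibitem[Simchowitz et~al.(2017)]{sjr} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
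\bibitem[Yue et~al.(2012)]{yue} Y.~Yue, J.~Broder, R.~Kleinberg and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78, 2012.
\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lb}

Both proofs reduce to a counting problem. A string $x\in\{0,1\}^N$ is hidden, and a query to coordinate $j$ returns an independent Bernoulli variable with mean $9/16+\theta x_j$, where $0<\theta\le1/16$. For a given algorithm, let $\P_a$ be the law of the transcript when $x$ is uniform among strings with exactly $a$ ones. The transcript includes the algorithm's random seed. By conditioning on the seed, it suffices to prove the next two lemmas for deterministic algorithms. We write $\kl$ for the divergence between two Bernoulli laws.

The first lemma bounds the cost of approximate counting. Its balanced case is a form of the noisy gap majority bound in \citet{bb}. We need exact weights and all densities, and obtain them from log-concavity.

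\begin{lemma}\label{lem:approx}
Let $d\ge0$, $k\ge1$ and $N\ge\max\{1200,3(d+k)\}$. If the algorithm makes at most
\[
T_1=10^{-6}\,\frac N{\theta^2}\min\Big\{1,\frac{d+k}{k^2}\Big\}
\]
queries, then $\TV(\P_d,\P_{d+k})\le1/5$.
\end{lemma}

\begin{proof}
Put $D=d+k$. For a transcript $\tau$, let $\lambda_j>0$ be the likelihood ratio of $x_j=1$ against $x_j=0$ for the answers at coordinate $j$. Then
\[
\P_a(\tau)=\P_0(\tau)\,e_a(\lambda_1,\dots,\lambda_N)\Big/\binom Na,
\]
where $e_a$ is the elementary symmetric polynomial. Newton's inequalities \citep{hlp} state that $e_a/\binom Na$ is log-concave in $a$. Hence $\P_b(\tau)\ge\min\{\P_a(\tau),\P_{a'}(\tau)\}$ whenever $a\le b\le a'$.

Let $\P^-$ be any mixture of the $\P_a$ with $a\le d$, and let $\P^+$ be any mixture of those with $a\ge D$. Both $\P_d(\tau)$ and $\P_D(\tau)$ are at least
\[
\min\Big\{\max_{a\le d}\P_a(\tau),\max_{a\ge D}\P_a(\tau)\Big\}\ge\min\{\P^-(\tau),\P^+(\tau)\}.
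\]
Summing over $\tau$ gives
\begin{equation}\label{eq:newton}
\TV(\P_d,\P_D)\le\TV(\P^-,\P^+).
\end{equation}

Let $\P^{(p)}$ be the law of the transcript when the bits are independent with mean $p$. Choose $Np=\max\{0,d-10\sqrt D\}$ and $Np'=D+10\sqrt D$. The conditions on $N$ give $p<p'\le1/2$. By Chebyshev's inequality, the weight exceeds $d$ with probability at most $0.01$ under $p$, and is below $D$ with probability at most $0.11$ under $p'$. Conditioning these events away produces admissible $\P^\pm$, so \eqref{eq:newton} gives
\[
\TV(\P_d,\P_D)\le0.12+\TV(\P^{(p)},\P^{(p')}).
\]

Put $u_j=1-p+p\lambda_j$ and $v_j=1-p'+p'\lambda_j$. Let $\E_j$ denote expectation when $x_j=0$ and the other bits are independent with mean $p$. Then $\E_j\lambda_j=\E_ju_j=\E_jv_j=1$, and
\[
\KL(\P^{(p)},\P^{(p')})=\sum_j\E_j\Big[u_j\log\frac{u_j}{v_j}\Big]
\le\sum_j\E_j\frac{(u_j-v_j)^2}{v_j}
\le\frac{(p'-p)^2}{p'}\sum_j\E_j\frac{(\lambda_j-1)^2}{1+\lambda_j}.
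\]
For $\lambda>0$ we have $(\lambda-1)^2/(1+\lambda)\le2(\sqrt\lambda-1)^2\le2(\lambda-1-\log\lambda)$. If $U_j$ counts the queries to $j$, then Wald's identity gives
\[
\E_j[-\log\lambda_j]=\kl(\tfrac9{16},\tfrac9{16}+\theta)\,\E_jU_j\le5\theta^2\,\E_jU_j\le10\theta^2\,\E^{(p)}U_j,
\]
where the last step uses $p\le1/2$. Therefore
\[
\KL(\P^{(p)},\P^{(p')})\le20\theta^2T_1\frac{(k+20\sqrt D)^2}{ND}\le20\cdot441\cdot10^{-6}.
\]
Pinsker's inequality now gives $\TV(\P^{(p)},\P^{(p')})\le0.07$.
\end{proof}

The second lemma concerns exact counting. It is a total variation form of the lower bound for noisy threshold functions in \citet{frpu}.

\begin{lemma}\label{lem:exact}
Let $1\le a\le N/4$, let $t\ge1$ be an integer, and put $\kappa=2^{-t}$. If the algorithm makes at most $tN/4$ queries, then $\TV(\P_{a-1},\P_a)\le\kappa+C(\kappa a)^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume $\kappa a\ge2$. Let $\nu_b$ be the law of the first $t$ answers at a coordinate with value $b$. Then $\nu_1\ge\kappa\nu_0$ pointwise, so the answers can be simulated as follows. Mask each coordinate independently with probability $\kappa$.
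\begin{itemize}
\item If $j$ is unmasked, read $x_j$ and draw its first $t$ answers from $(\nu_{x_j}-\kappa\nu_0)/(1-\kappa)$.
\item If $j$ is masked, draw its first $t$ answers from $\nu_0$. Read $x_j$ only if it is queried more than $t$ times.
\end{itemize}
Later answers are drawn from their true law.

At least $N/2$ coordinates have value zero and are queried at most $t$ times. The mask of a zero coordinate does not affect its answers. Given $x$ and the transcript, these masks are therefore still independent with probability $\kappa$. By a Chernoff bound, at least $s=\lfloor\kappa N/4\rfloor$ bits stay unread, except with probability $e^{-\kappa N/16}$.

Up to this error, the transcript can thus be generated by a procedure that reads exactly $N-s$ bits: abort if more are needed, and read extra bits if fewer are. Since $x$ is exchangeable, the sequence read has the law of $(x_1,\dots,x_{N-s})$ for every value of the procedure's randomness. Its sum is a sufficient statistic. Let $H_a$ be the number of ones among $s$ fixed coordinates when the weight is $a$. We obtain
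\[
\TV(\P_{a-1},\P_a)\le2e^{-\kappa N/16}+\TV(H_{a-1}+1,H_a).
\]
Deleting a random one from $x$ shows that $\TV(H_{a-1},H_a)\le s/N\le\kappa$. The hypergeometric law is log-concave, so $\TV(H_a+1,H_a)=\max_y\P(H_a=y)$. Every atom of a log-concave law on the integers with variance $v$ is at most $v^{-1/2}$ \citep{bmm}. Here $v=s\frac aN(1-\frac aN)\frac{N-s}{N-1}\ge\kappa a/16$. Finally, $2e^{-\kappa N/16}\le C(\kappa a)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\textbf{Step 1: The matrix.}
Let $m_*$ attain the maximum in $\cH$ and put $\Delta=\Delta_{m_*}$. Set
\[
m=\min\{m_*,\lfloor n/8\rfloor\},\quad\theta=\max\{\eta,8\Delta\},\quad k=\lceil n\Delta/\theta\rceil,\quad d=\lfloor n/(8m)\rfloor.
\]
Then $m\ge m_*/16$, $\theta\le1/16$, $d\ge n/(16m)$ and $d+k\le n/4$. In \eqref{eq:block}, take disjoint sets, one of size $d+k$ and $m-1$ of size $d$. The smaller sets leave $N=n-m-(m-1)d\ge3n/4$ opponents uncovered. The losing contenders have gap $\theta k/(n-1)\ge\Delta$, and the opponents have gap at least $1/32$. So the gaps are as required.

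\textbf{Step 2: Two experiments.}
Take $T_1$ from Lemma~\ref{lem:approx}, and consider an algorithm with budget $T\le mT_1/25$. Choose a contender $I$ uniformly, and give the other contenders uniformly random disjoint $d$-sets. Let $S_I$ be a uniform subset of the remaining $N$ opponents, of size $d$ in experiment~0 and of size $d+k$ in experiment~1. Experiment~1 always produces a relabeling of $Q$ with winner $I$.

Let $G$ be the event that the algorithm does not return $I$ and makes at most $T_1$ duels between $I$ and opponents. In experiment~0, $I$ is independent of the matrix and hence of the transcript. By Markov's inequality, $G$ has probability at least $1-1/2-1/25$ there.

Condition on $I$ and the other sets. A duel between $I$ and one of the $N$ remaining opponents is a query in the counting problem, and every other duel can be simulated. Stop the algorithm when it is about to exceed $T_1$ queries. The stopped run determines $G$. By Lemma~\ref{lem:approx}, $G$ has probability at least $1/2-1/25-1/5>1/4$ in experiment~1. Thus the algorithm fails too often on some relabeling, and
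\[
T(Q)\ge c\,\frac{mn}{\theta^2}\min\Big\{1,\frac{d+k}{k^2}\Big\}.
\]

\textbf{Step 3: Evaluating the bound.}
Suppose the minimum is $1$. The bound is then $cmn/\eta^2$ or $cmn/\Delta^2$, according to the value of $\theta$, and both are at least $c\,h(m_*,\Delta)$. Otherwise $k\ge2$, so $k\le2n\Delta/\theta$ and
\[
\frac{mn}{\theta^2}\Big(\frac1k+\frac d{k^2}\Big)\ge\frac m{2\theta\Delta}+\frac1{64\Delta^2}\ge c\,h(m_*,\Delta).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:unknown}
Suppose the algorithm is not given $Q$, and must be correct on all $\eta$-separated matrices with these gap bounds. The same proof then works with independent sets of size $d=\lfloor n/16\rfloor$ in place of disjoint ones, and with $N=n-m$. It gives the lower bound $cm\min\{n/\eta^2,\Delta_m^{-2}\}$ for every $m$. Successive elimination attains the largest of these bounds up to logarithms, if each round uses the cheaper of the Borda reduction and reading the active rows.
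\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharplb}]
Put $c_0=10^{-3}$ and $k=\lfloor c_0\sqrt W\rfloor$. Theorem~\ref{thm:lb} with $\eta=1/16$ and all gaps equal to $\Delta$ gives the bound $cn/\Delta$. We may therefore assume that $k$ exceeds a large absolute constant. Since $W\le\log_2n$, the number $n$ is then large too. Also $\Delta>n^{-1/2}$, because otherwise $W\le2$.

\textbf{Step 1: The matrix.}
Set
\[
\theta=\tfrac1{16},\quad m=\lfloor n/2\rfloor,\quad w=k^2,\quad g=\lfloor k/(64\Delta)\rfloor,\quad K=\binom gw.
\]
From $k\Delta\le c_0$ we get $g\ge7w\ge\max\{1200,3(w+k)\}$. From $\Delta>n^{-1/2}$ we get $g\le n/4$.

We have $K\le(eg/w)^w\le(w\Delta^2)^{-w/2}$. The function $y\log(1/y)$ increases on $(0,1/e]$, and $w\Delta^2\le c_0^2\Delta^2W\le1/e$. Using also $1/(\Delta^2W)\le\zeta^2$ and $W\log\zeta\le\log n$, we find
\[
\log K\le\frac{c_0^2W}2\log\frac1{c_0^2\Delta^2W}\le c_0^2\Big(1+\log_2\frac1{c_0}\Big)\log n\le\frac{\log n}4.
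\]
Also $2^w\le n^{1/4}$. Put $R=\lfloor m/(8K)\rfloor$, so that $m/16\le KR\le m/8$ and $2^{-w}R\ge c\sqrt n$.

Form $g$ disjoint groups of $\lfloor n/(2g)\rfloor\ge n/(4g)$ opponents each. A contender with \emph{pattern} $X\subseteq[g]$ has as its set the union of the groups in $X$. Let $\mathcal M$ be the multiset with $R$ copies of every $w$-subset of $[g]$ and $B=m-1-KR$ copies of $\emptyset$. In $Q$, one contender has a pattern of size $w+k$, and the others have the patterns in $\mathcal M$. Every losing contender has gap at least $\theta k/(4g)\ge\Delta$.

\textbf{Step 2: Three experiments.}
Choose a contender $I$ and a $w$-subset $X$ of $[g]$, uniformly and independently. Assign patterns as below, arranging the multiset uniformly at random among the other contenders.
\begin{center}
\begin{tabular}{c|l|l}
experiment&pattern of $I$&patterns of the others\\\hline
1&a uniform $(w+k)$-subset&$\mathcal M$\\
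2&$X$&$\mathcal M$\\
3&$X$&$\mathcal M$ with one $X$ replaced by $\emptyset$
\end{tabular}
\end{center}
Since $\mathcal M$ is invariant under permutations of the groups, experiment~1 always produces a relabeling of $Q$ with winner $I$.

Let $T_1=256\cdot10^{-6}g$, which is the budget of Lemma~\ref{lem:approx} for $N=g$ and $d=w$. Consider an algorithm with budget $T\le cmg$, and define $G$ as in the previous proof. Let $G'$ be the event that $G$ holds and at most $wm/8$ duels are made between contenders and the groups in $X$.

In experiment~3, the patterns of all $m$ contenders form a uniform arrangement of $\mathcal M$ together with one more $\emptyset$. Given this arrangement and the transcript, $I$ is uniform among the $KR$ contenders with nonempty patterns. In particular $X$ is still uniform, so the expected number of duels between contenders and its groups is at most $Tw/g$. By Markov's inequality, $G'$ fails with probability at most
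\[
\frac{16}m+\frac{16T}{mT_1}+\frac{8T}{mg}\le\frac1{10}
\]
when $c$ is small enough.

\textbf{Step 3: From experiment 3 to experiment 2.}
Condition on $I$, on $X$, and on the placement of all patterns other than $X$ and $\emptyset$. These data have the same law in both experiments. There remain $N=R+B\ge m/2$ contenders other than $I$. Those with pattern $X$ form a uniform subset, of size $R-1$ in experiment~3 and of size $R\le N/4$ in experiment~2.

A duel between one of these $N$ contenders and a group in $X$ is a query in the counting problem. Every other duel can be simulated. The event $G'$ is determined by a run stopped before it exceeds $wm/8\le wN/4$ queries. By Lemma~\ref{lem:exact} with $t=w$, its probability changes by at most $2^{-w}+Cn^{-1/4}\le1/10$. Hence $G$ has probability at least $4/5$ in experiment~2.

\textbf{Step 4: From experiment 2 to experiment 1.}
Condition on $I$ and the patterns of the other contenders. The pattern of $I$ is still uniform, of size $w$ or $w+k$. A duel between $I$ and group $j$ is a query to its $j$th bit. By Lemma~\ref{lem:approx}, applied to the stopped run as before, $G$ has probability at least $3/5$ in experiment~1. Therefore $T(Q)\ge cmg\ge cn\sqrt W/\Delta$.
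\end{proof}

\section{Proofs of the Upper Bounds}\label{app:ub}

\subsection{Proof of Theorem~\ref{thm:ub}}

The first lemma controls the error in every row, so the winner's row cannot be an exception.

\begin{lemma}\label{lem:fit}
\textbf{\emph{Fit}} makes at most $C(|A|+|J|)\sigma^{-2}\Lambda^4$ duels. With probability at least $1-\beta$, its outputs are entries of $Q$ and the errors $e_{ij}=p_{ij}-f_{ij}$ satisfy, for every $i\in A$,
\[
\av_Je_i^2\le\sigma^2\Big(1+2\log\frac1\sigma\Big),\qquad\av_J|e_i|\le\frac{2\sigma^2}{\max\{\sigma,\eta\}}.
\]
\end{lemma}

\begin{proof}
A failed attempt keeps only those $x$ for which $q_{x(i)x(j)}$ lies in an interval excluding the median. It therefore removes at least half of $V$. So there are at most $|A|+|A\cup J|\log_2n+1\le3n^2$ attempts in total. Each costs at most $C\Lambda^3/\sigma^2$ duels, which proves the first claim.

By Hoeffding's inequality, each $\widehat p$ at scale $r$ is within $r/4$ of $p_{ij}$, except with probability $2e^{-\Lambda}$. If more than a $\sigma^2/r^2$ fraction of $J$ has $|e_{ij}|>r/2$ at the start of an attempt, then the draws at scale $r$ include such a $j$, except with probability $e^{-\Lambda}$. When the constant in $\Lambda$ is large, a union bound over attempts, scales and draws shows that no exception occurs with probability at least $1-\beta$.

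On this event the true labeling stays in $V$, and any drawn $j$ with $|e_{ij}|>r/2$ causes a violation. So in a row that is output, at most a $\sigma^2/r^2$ fraction of $J$ has $|e_{ij}|>r/2$. This holds for every dyadic $r\le1$, trivially so for $r<\sigma$.

Let $F(y)$ be the fraction of $J$ with $|e_{ij}|>y$. For $0<y<1$, taking $r/2\le y<r$ gives $F(y)\le\sigma^2/y^2$. Each nonzero error is at least $\eta$ in absolute value, so $F$ is constant on $(0,\eta)$. Hence $F(y)\le\sigma^2/\max\{y,\sigma,\eta\}^2$. Integrating $2yF(y)$ and $F(y)$ over $(0,1)$ gives the two bounds.
\end{proof}

\begin{lemma}\label{lem:est}
For $\alpha\le1/2$, \textbf{\emph{Estimate}}$(A,\alpha)$ makes at most $Ch(|A|,\alpha)\log^7(n/\alpha)$ duels. For each $i\in A$, we have $|\widehat\mu_i-\mu_i|\le\alpha$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
In the branch that reads whole rows, this follows from Hoeffding's inequality and a union bound. In the other branch, $4^L\le64/(\alpha\max\{\alpha,\eta\})$ and $L\le C\log(n/\alpha)$. Lemma~\ref{lem:fit} bounds the cost by
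\[
C\log^4\frac n\alpha\sum_{\ell=1}^L(|A|+|J_\ell|)4^\ell\le C\log^4\frac n\alpha\,\Big(|A|4^L+\frac{L^3}{\alpha^2}\Big),
\]
as required.

Fix $i$ and put $e^\ell=p_i-f_i^\ell$ on $J_\ell$. Since $\mu_i=\av_{J_0}e^0$, we have
\[
\widehat\mu_i-\mu_i=\sum_{\ell=1}^LD_\ell-\av_{J_L}e^L,\qquad D_\ell=\av_{J_\ell}e^{\ell-1}-\av_{J_{\ell-1}}e^{\ell-1}.
\]
Let $E_\ell$ be the event that the conclusion of Lemma~\ref{lem:fit} holds at level $\ell$, and let $E_0$ be the sure event. All these events hold with probability at least $9/10$. On $E_L$, the choice of $L$ gives $\av_{J_L}|e^L|\le\alpha/2$.

The list $J_\ell$ is drawn after $e^{\ell-1}$ is fixed. So the variables $D_\ell\mathbf 1_{E_{\ell-1}}$ are martingale differences, with second moments at most
\[
\frac{8L\,4^{-\ell}}{|J_\ell|}\le\frac{\alpha^2}{40L}.
\]
By Chebyshev's inequality, their sum exceeds $\alpha/2$ in absolute value with probability at most $1/10$.
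\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:est}, Hoeffding's inequality for the medians and a union bound, with probability at least $1-\delta$ we have $|\widetilde\mu_i-\mu_i|\le2^{-t}$ for all active arms in all rounds $t$. Assume this event. The winner is never removed. An arm that survives round $t$ has row mean within $4\cdot2^{-t}$ of the largest, and so has Borda gap at most $8\cdot2^{-t}$.

If round $t$ starts with $m\ge2$ arms, it follows that $\Delta_m\le16\cdot2^{-t}$; this is trivial for $t=1$. Thus $h(m,2^{-t})\le256\,\cH$ and $t\le\log_2(16/\Delta_2)$. Multiplying the cost in Lemma~\ref{lem:est} by the number of runs and the number of rounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharpub}}

Constants may now depend on $\eta$. We follow the heuristic of Section 3.1, with one addition. The learner duels uncertain pairs before it predicts them, so that each wrong prediction is very informative. Trading queries for mistakes in this way appears in \citet{bghm}, and bounding mistakes by information gain appears in \citet{hks}.

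\begin{lemma}\label{lem:trade}
Under the conditions of Theorem~\ref{thm:sharpub}, if $\Delta\le\varepsilon\le2^{-8}$, then
\[
T(Q)\le Cn\Big(\frac\varepsilon{\Delta^2}+\frac{\log n}{\varepsilon\log(1/\varepsilon)}\Big).
\]
\end{lemma}

\begin{proof}
Put $\rho=\sqrt\varepsilon/2$. Let $\mathcal E$ be the set of entries of $Q$, so $|\mathcal E|\le1+1/\eta$. The mean of $t$ duels is at least $\eta/2$ from its expectation with probability at most $2e^{-t\eta^2/2}$. Fix a constant $t_0$ with $\sum_{t\ge t_0}2e^{-t\eta^2/2}\le1/2$. Let $t_1\le C\log(1/\varepsilon)$ be the least integer with $t_1\ge t_0$ and $2e^{-t_1\eta^2/2}\le\rho^2$.

\textbf{Step 1: Probing an entry.}
Let an entry have value $p\in\mathcal E$ and prediction $a\in\mathcal E$. A \emph{probe} duels the pair repeatedly. It stops with output $Y=0$ at the first time $t\in[t_0,t_1]$ at which the empirical mean is less than $\eta/2$ from $a$. If there is no such time, it raises a \emph{flag}. The flag probability $\phi(a,p)$ is a known function. It is at most $\rho^2$ if $p=a$, and at least $1/2$ otherwise.

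Consider the polynomial of degree less than $|\mathcal E|$ that vanishes at $a$ and equals $(p-a)/\phi(a,p)$ at every other $p\in\mathcal E$. By Lagrange's formula, its coefficients are bounded by a constant. After a flag, the probe makes $|\mathcal E|$ new duels. It outputs as $Y$ this polynomial with each power $p^r$ replaced by the product of the first $r$ new outcomes.

In all cases $\E Y=p-a$ and $Y^2\le C\,\mathbf 1\{\text{flag}\}$. The expected number of duels is at most $C$ if $p=a$, and at most $Ct_1$ otherwise.

\textbf{Step 2: Few predictions are wrong.}
The learner maintains the posterior on permutations, starting from the uniform prior and using all duels so far. Call $(i,j)$ \emph{settled} if some value $a_{ij}$ of $p_{ij}$ has posterior probability at least $1-\rho$. Before each probe, as long as some pair is unsettled, the learner duels such a pair $t_1$ times. We call these $t_1$ duels a \emph{burst}. Probes use $a_{ij}$ as their prediction.

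Fix the true permutation $\pi$. Let $\P_\pi$ be the law of the transcript, and let $\overline\P$ be its average over all permutations. Since $\overline\P\ge\P_\pi/n!$, we have $\KL(\P_\pi,\overline\P)\le n\log n$ on any finite initial sequence of bursts and probes. By the chain rule, this bounds the expected sum of their conditional divergences. We bound two kinds of terms from below by data processing.
\begin{itemize}
\item In a burst, the empirical mean is at least $\eta/2$ from the true entry with probability $x\le\rho^2$ under $\P_\pi$. The true value has posterior probability below $1-\rho$, so the same event has probability $y\ge\rho/2$ under $\overline\P$. The divergence is at least $\kl(x,y)\ge(\sqrt y-\sqrt x)^2\ge\rho/8$.
\item A probe with a wrong prediction raises a flag with probability $x\ge1/2$ under $\P_\pi$, and $y\le\rho+\rho^2\le\sqrt\varepsilon$ under $\overline\P$. The divergence is at least $x\log(1/y)-\log2\ge\frac18\log(1/\varepsilon)$.
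\end{itemize}
So the whole run has at most $8n\log n/\rho$ bursts in expectation, however the probed pairs are chosen. The expected number of probes with a wrong prediction is at most
\[
M=\frac{8n\log n}{\log(1/\varepsilon)}.
\]

\textbf{Step 3: Estimating a row mean.}
A \emph{call} takes an arm $i$ and an integer $b\ge1/\varepsilon$. At its $t$th step it settles all pairs, probes $(i,j)$ for a uniform $j\in[n]$, and records $X_t=\frac1n\sum_la_{il}+Y$. Here $a_{il}$ are the predictions just before the probe. Let $\Phi_t$ count the flags in the call so far. The call ends at the first $t\in\{b,2b,4b,\dots\}$ with $\Phi_t\le\varepsilon t$, and returns the average of $X_1,\dots,X_t$. Throughout the call,
\begin{equation}\label{eq:length}
t\le b+2\Phi_t/\varepsilon.
\end{equation}

Given the history just before $j$ is drawn, $X_t$ has mean $\mu_i$ and variance at most $C$ times the flag probability. Fix a checkpoint $t=2^rb$. Stop the martingale $\sum_u(X_u-\mu_i)$ at time $t$, at the end of the call, or when the number of flags exceeds $\varepsilon t$, whichever comes first. The stopped martingale has second moment at most $C(\varepsilon t+1)\le C\varepsilon t$. If the call ends at $t$, the martingale was not stopped earlier. By Chebyshev's inequality, given everything before the call, it returns a value at least $\Delta/4$ from $\mu_i$ with probability at most
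\[
\sum_{r\ge0}\frac{C\varepsilon}{\Delta^22^rb}\le\frac{C\varepsilon}{\Delta^2b}.
\]
Choose $b_\ell=\lceil C'2^\ell\varepsilon/\Delta^2\rceil$, with $C'\ge1$ large enough to make this at most $2^{-\ell}/20$. We have $b_\ell\ge1/\varepsilon$ because $\varepsilon\ge\Delta$.

\textbf{Step 4: Finding the winner.}
The largest row mean $\mu^*$ is known from $Q$, and every other row mean is at most $\mu^*-\Delta/2$. Examine the arms in turn. For each, make calls with $b_1,\dots,b_{\lceil\log_2n\rceil}$, and reject the arm as soon as a call returns at most $\mu^*-\Delta/4$. Return the first arm that is not rejected. The winner is rejected with probability at most $1/20$. Each other arm is accepted with probability at most $1/(20n)$. So the error is at most $1/10$.

A losing arm starts its $\ell$th call with probability at most $20^{1-\ell}$. The winner's values $b_\ell$ sum to at most $Cn\varepsilon/\Delta^2$. Hence the expected sum of $b$ over all calls is at most $Cn\varepsilon/\Delta^2$. Let $\Pi$ be the number of probes, truncated at any finite value. By \eqref{eq:length} and Steps 1 and 2,
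\[
\E\Pi\le\frac{Cn\varepsilon}{\Delta^2}+\frac2\varepsilon\big(M+\rho^2\,\E\Pi\big).
\]
Since $2\rho^2/\varepsilon=1/2$, we get $\E\Pi\le Cn\varepsilon/\Delta^2+4M/\varepsilon$. Monotone convergence removes the truncation. The expected number of duels is at most
\[
C\,\E\Pi+Ct_1\Big(M+\frac{n\log n}\rho\Big)\le C\Big(\frac{n\varepsilon}{\Delta^2}+\frac M\varepsilon\Big),
\]
because $\sqrt\varepsilon\log^2(1/\varepsilon)$ is bounded. Stopping at ten times this bound adds at most $1/10$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharpub}]
Put $\varepsilon=2\Delta\sqrt W$. Since $\Delta\ge1/n$, we have $W\ge1/4$ and so $\varepsilon\ge\Delta$.

If $\varepsilon>2^{-8}$, then $n\sqrt W/\Delta\ge cn/\Delta^2$. Median elimination finds an arm within $\Delta/2$ of the best with probability $3/4$ using $O(n/\Delta^2)$ pulls \citep{evendar}. Running it through the Borda reduction proves the bound.

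Otherwise $W=\log n/\log\zeta$ and $\varepsilon^{-2}=(\zeta-2)(\log\zeta)/4\ge2^{16}$. This forces $\zeta\ge e^8$, and hence $\varepsilon^{-2}\ge\zeta$. Lemma~\ref{lem:trade} now gives
\[
T(Q)\le Cn\Big(\frac\varepsilon{\Delta^2}+\frac{2W}\varepsilon\Big)=\frac{3Cn\sqrt W}\Delta.\qedhere
\]
\end{proof}

\end{document}
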